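\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Eventual Failure of Saturating Iterative Decoders Is PSPACE-Hard to Decide for Regular LDPC Codes of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over the erasure channel, iterative decoding of a low-density parity-check (LDPC) code fails exactly when the erased positions contain a stopping set. Trapping sets and absorbing sets play a similar role on other channels, but give no exact criterion. We prove that, when the number of iterations is unlimited, no efficiently verifiable criterion exists unless NP $=$ PSPACE. Fix degrees $d_v\ge3$ and $d_c\ge d_v+2$, and a saturating decoder with the flooding schedule. This class includes majority-rule Gallager~B and, under mild conditions on the clipping level, min-sum and sum-product. Deciding whether the decoder eventually corrects a given error pattern is PSPACE-hard, even for $(d_v,d_c)$-regular codes of arbitrarily large fixed girth and patterns of constant weight. It is PSPACE-complete for finite message alphabets. For Gallager~B with even $d_v\ge4$, hardness persists under random noise. On a binary symmetric channel with small fixed crossover probability, it is PSPACE-hard to distinguish length-$n$ codes with frame error rate at most $2^{-n^{c}}$ from those with frame error rate at least $1-2^{-n^{c}}$, for some $c>0$. If this decoder is limited to $n$ iterations, its frame error rate is \#P-hard to compute and NP-hard to approximate within a factor $2^{n^c}$.
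\end{abstract}

\section{Introduction}

The failures of iterative decoding over the binary erasure channel have an exact combinatorial description: the decoder fails if and only if the erased positions contain a nonempty stopping set~\cite{Di}. For other channels, Richardson~\cite{Rich} defined a \emph{trapping set} through the decoder itself, as the set of bits that are not eventually correct. Much of the later work on error floors replaces this definition with a graphical one, such as absorbing sets~\cite{Dol} or leafless elementary trapping sets (LETSs)~\cite{HB}. These structures explain many observed failures, but a simple characterization has remained unknown~\cite{Lae,MM}. In particular, a failing decoder need not reach a fixed point~\cite{Step}.

A common way to predict an error floor has two stages. One first lists small candidate structures or error patterns, and then determines how harmful each one is~\cite{Rich,Cole,XB}. Published hardness results mainly concern the first stage. Computing the stopping distance is NP-hard~\cite{KS}, and McGregor and Milenkovic~\cite{MM} proved that the smallest trapping sets of several kinds are hard to approximate. Dehghan and Banihashemi~\cite{DB}, whose paper is our starting point, proved NP-hardness for LETSs and for elementary absorbing sets (EABSs). Recently, the minimum distance problem was shown to be NP-complete for regular LDPC codes~\cite{Jia}. These reductions concern the existence of certain subgraphs. Outside the erasure channel, their consequences for error floors, drawn in~\cite{MM}, depend on how such subgraphs affect the decoder. As~\cite{DB} points out, that dependence is not fully understood.

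In this paper, we study the behavior of the decoder directly. We consider two problems: $(i)$ given a Tanner graph and an error pattern, decide whether the decoder eventually corrects the pattern, and $(ii)$ given a Tanner graph, estimate the frame error rate (FER).

We prove that Problem $(i)$ is PSPACE-hard for every saturating decoder, as defined in Section~\ref{sec2}, and all degrees $d_v\ge3$, $d_c\ge d_v+2$. For example, it is PSPACE-complete for quantized min-sum decoding of $(3,6)$-regular codes, provided that the clipping level exceeds the channel value. Hardness holds for any fixed lower bound on the girth, and for patterns of constant weight. An analogue of the stopping set criterion would place Problem $(i)$ in NP, even if the relevant subgraphs were hard to find. Thus, unless NP $=$ PSPACE, no efficiently verifiable refinement of LETSs or absorbing sets describes eventual failure exactly.

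One might expect this difficulty to be confined to a few unlikely patterns. For Gallager~B decoding with even $d_v\ge4$, we show that it is not. Given a space-bounded randomized computation, we construct a regular code whose decoder carries out that computation on almost every output of a binary symmetric channel (BSC) with small fixed crossover probability. The FER equals the acceptance probability, up to a negligible error. Hence, with no iteration limit, it is PSPACE-hard to tell whether the FER is almost $0$ or almost $1$. With a limit of $n$ iterations, the FER is \#P-hard to compute and NP-hard to approximate. Up to a negligible probability, all failures end in a single LETS that the reduction outputs. The second stage above is therefore hard even when the result of the first stage is supplied.

Simulating circuits by traveling pulses is a classical method for cellular automata~\cite{BCG}. The closest result of this type that we know is the PSPACE-completeness of majority networks under block-sequential updates~\cite{GMST}. In a decoder, all nodes are updated in parallel, every edge carries messages in both directions, and only the received word can be chosen. Our constructions are designed around these restrictions. We also use the large-girth Cayley graphs of Margulis~\cite{Mar}, the invariance of message passing under graph covers~\cite{VK}, greedy edge placement as in~\cite{PEG}, and Gallager's analysis of tree-like neighborhoods~\cite{Gal}.

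Section~\ref{sec2} gives the definitions and two graph operations. Problems $(i)$ and $(ii)$ are treated in Sections~\ref{sec3} and~\ref{sec4}, respectively. Section~\ref{sec5} contains concluding remarks.

\section{Preliminaries}
\label{sec2}

A Tanner graph is a bipartite graph of \emph{variables} and \emph{checks}. We write $n$ for the number of variables. The graph is $(d_v,d_c)$-regular if all variables have degree $d_v$ and all checks have degree $d_c$. Its \emph{girth} is the length of a shortest cycle. Intermediate graphs may have parallel edges, but our final graphs have girth at least a prescribed $g\ge6$. We put $\delta=d_v-1$ and $D=d_vd_c$. A set $S$ of variables is \emph{elementary} if every check has at most two neighbors in $S$. Such a set is a LETS if each of its variables shares at least two checks with other variables of $S$. It is an EABS if each of its variables shares more than half of its checks in this way.

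Our decoders are symmetric, so we assume that the zero codeword is sent. The \emph{error pattern} $E$ is the set of variables received in error. A decoder is specified by numbers $\Lambda,M>0$, an odd nondecreasing function $Q:\mathbb R\to[-M,M]$, and a symmetric nondecreasing function $\psi:[0,M]^{d_c-1}\to[0,\infty)$ that vanishes when any argument is zero. Let $\lambda_v=-\Lambda$ for $v\in E$, and $\lambda_v=\Lambda$ otherwise. At iteration $0$, variable $v$ sends $Q(\lambda_v)$ on every edge. Iteration $t\ge1$ has two parts:
\begin{itemize}
\item On each edge, a check sends $\psi(|m_1|,\dots,|m_{d_c-1}|)\prod_i\operatorname{sign}(m_i)$, where the $m_i$ are the messages sent to it on its other edges at iteration $t-1$.
\item On each edge, variable $v$ then sends $Q(\lambda_v+\Sigma)$, where $\Sigma$ is the sum of the messages just received on its other edges.
\end{itemize}
The \emph{decision} of $v$ is correct or wrong according as $\lambda_v$ plus all received messages is positive or negative. Ties follow the received bit. Unrolling these rules gives the usual \emph{computation tree}, whose depth we count in iterations.

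When $E=\emptyset$, all variable messages at iteration $t$ equal $a_t$ and all check messages equal $\mu_t$, where
\[
\mu_0=0,\qquad a_t=Q(\Lambda+\delta\mu_t),\qquad \mu_{t+1}=\psi(a_t,\dots,a_t).
\]
Both sequences are nondecreasing. Let $\mu=\psi(M,\dots,M)$. We call the decoder \emph{saturating} if
\begin{equation}\label{sat}
a_\tau=M\ \text{for some }\tau\ge0,\qquad Q(\delta\mu-\Lambda)=M,\qquad (d_v-2)\mu>\Lambda .
\end{equation}
In words, messages reach full strength in the absence of noise, and full-strength messages override the channel. For $d_v\ge3$, the following decoders are saturating:
\begin{enumerate}
\item Min-sum, where $\psi=\min$ and $Q$ clips at any level $M>\Lambda$. If $\Lambda$ and $M$ are integers, so are all messages.
\item Sum-product clipped at $M$, if $\Lambda\ge2\ln d_c$ and $M\ge\Lambda+2\ln d_c$. This follows from $\psi(a,\dots,a)\ge a-\ln d_c$.
\item \emph{Gallager~B} with the majority rule, where $Q=\operatorname{sign}$, $\psi=\min$, $M=1$ and $\Lambda=1/2$.
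\end{enumerate}

A pattern is \emph{failure-inducing} if some decision is wrong at infinitely many iterations. Implementations usually stop as soon as the decisions form a codeword. To make our results independent of this choice, we use two stronger notions. A run \emph{succeeds} if the decisions never form a nonzero codeword and are all correct from some iteration on. A run \emph{fails outright} if some decision is wrong at every iteration. The problems of interest are the following, for a fixed decoder and fixed degrees:
\begin{itemize}
\item \emph{Failure}: Given a $(d_v,d_c)$-regular Tanner graph and a pattern $E$, is $E$ failure-inducing?
\item \emph{FER}: Given a $(d_v,d_c)$-regular Tanner graph, find the probability that the decoder does not recover the transmitted word over a BSC with fixed crossover probability $p$.
\end{itemize}

PSPACE is the class of problems solvable with polynomial memory. It is closed under complement and contains NP. A \emph{machine} $\mathcal M$ is a Boolean circuit that maps a state $x$ to a next state $F(x)$ and two bits $H(x)$ and $A(x)$. In each round, the machine halts if $H(x)=1$, and moves to $F(x)$ otherwise. It \emph{accepts} if it halts with $A(x)=1$. States can encode the configurations of a space-bounded Turing machine. It is therefore PSPACE-hard to decide whether a machine started at the zero state halts, and also whether it accepts when it is promised to halt. We add a \emph{clock} bit $c$ and use the \emph{round map}
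\begin{equation}\label{round}
(c,x)\mapsto (c',\,c'\cdot F(x)),\qquad c'=c\wedge\neg H(x),
\end{equation}
on inputs of the form $(1,x)$ or $(0,0)$. On these inputs, it is computed by a layered circuit of polynomial size, with AND, XOR and copy gates of fan-out at most two. Each negation is replaced by an XOR with a copy of $c$. On input $(0,0)$, all signals are zero.

We use two operations on graphs. The first is \emph{lifting}. Color the edges with $0,\dots,\Delta$ so that adjacent edges have distinct colors. Let
\[
P_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad P_2=\begin{pmatrix}1&0\\2&1\end{pmatrix},\quad \gamma_0=I,\quad \gamma_i=P_1^iP_2P_1^{-i}\quad(i\ge1).
\]
For a prime $q\ge5$, replace each node $v$ by its \emph{fiber} $\{v\}\times SL_2(\mathbb F_q)$, of size $N=q(q^2-1)$. An edge of color $i$ between variable $v$ and check $w$ becomes the $N$ edges joining $(v,z)$ to $(w,z\gamma_i)$. Messages that are constant on fibers evolve exactly as in the original graph.

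\begin{itemize}
\item {\bf Fact 1.} For fixed $\Delta$, the lift has girth $\Omega(\log N)$. Also, every element of $SL_2(\mathbb F_q)$ is a product of exactly $N^2$ factors from $\{\gamma_1,\gamma_2\}$.
\end{itemize}
The first claim is the argument of~\cite{Mar}. The matrices $\gamma_i$, $i\ge1$, freely generate a subgroup of $SL_2(\mathbb Z)$. A cycle of length $\ell$ gives a word $\gamma_{i_1}\gamma_{i_2}^{-1}\gamma_{i_3}\cdots$ in which consecutive indices differ. This word is nonempty and reduced after the letters $\gamma_0$ are deleted. It is thus an integer matrix other than $I$, with entries of size $2^{O(\ell)}$, that is congruent to $I$ modulo $q$. Hence $\ell=\Omega(\log q)$. For the second claim, $\gamma_1$ and $\gamma_2$ are unipotent with distinct fixed lines, so they generate $SL_2(\mathbb F_q)$. This group is perfect, so the directed Cayley graph is aperiodic. Wielandt's bound for primitive matrices~\cite[Sec.~8.5]{HJ} then gives walks of every length at least $(N-1)^2+1$ between any two elements.

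The second operation is the \emph{$R$-completion} of a Tanner graph whose degrees are at most $d_v$ and $d_c$. Add isolated variables until the number of variables is a multiple of $d_c$. Join each missing edge of a variable to a new check, called \emph{private}. The result is the \emph{gadget}. The number of edges missing at its checks is $jd_c$ for some integer $j$. Take $j$ copies of a $(d_v,d_c)$-regular graph of girth at least $R+2$, obtained by lifting a complete bipartite graph, and delete one check from each copy. These copies form the \emph{host}, and the $jd_c$ variables that lost an edge are its \emph{ports}. Use each port to supply one missing edge of the gadget.

The completed graph is $(d_v,d_c)$-regular, and its size is polynomial in $2^R$ and the size of the gadget. Within the host, distinct ports are at distance at least $R$. Every cycle that meets the host has length at least $R$.

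\section{Computational Complexity of Recognizing Failure-Inducing Patterns}
\label{sec3}

\begin{theo}\label{T1}
Fix $d_v\ge3$, $d_c\ge d_v+2$ and a saturating decoder. For every $g$, there is a constant $w$ such that \emph{Failure} is PSPACE-hard for graphs of girth at least $g$ and patterns of weight at most $w$. Without the weight restriction, it is PSPACE-hard for graphs of girth $\Omega(\log n)$. On every instance produced by the reductions, the run either succeeds or fails outright. If the message alphabet is finite, the problem is PSPACE-complete.
\end{theo}

\begin{proof}
For a finite alphabet, the decoder has $2^{O(n)}$ states. Its eventual cycle can be reached and inspected in polynomial space, which proves membership. For hardness, we reduce from the question whether a machine $\mathcal M$ halts from the zero state. The reduction has five steps.

{\bf Step 1.} (Recovery of messages) Call a message at iteration $t$ \emph{clean} if it has its noiseless value $a_t$ or $\mu_t$. A variable message has \emph{grade $i$} if it is at least $a_{\min(i,t)}$. A check message has grade $i$ if it is at least $\mu_{\min(i,t)}$. Clean messages have every grade, and nonnegative check messages have grade $0$. The next three facts follow from monotonicity and~(\ref{sat}).
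\begin{itemize}
\item {\bf Fact 2.} No message exceeds its clean value in magnitude. If the messages on its other edges have grade $i$, a check sends grade $i+1$, and a variable outside $E$ sends grade $i$. A variable message of grade $\tau$ is clean.
\item {\bf Fact 3.} A variable outside $E$ that receives clean messages on $\delta$ edges sends grade $0$ on every edge. (The argument of $Q$ is at least $\Lambda+(d_v-3)\mu_t$.)
\item {\bf Fact 4.} A variable that receives $-\mu$ on $\delta$ edges decides wrongly and sends $-M$ on the remaining edge. One that receives $\mu$ on $\delta$ edges decides correctly and sends $M$ on the remaining edge. This holds for both values of $\lambda_v$.
\end{itemize}
We will take the $(2\tau+4)$-completion of our construction and place no errors in the host.
\begin{itemize}
\item {\bf Fact 5.} Whatever the gadget does, the ports always send clean messages into it, and all host decisions are correct.
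\end{itemize}
To see this, we show by induction on $t$ that all messages sent by host variables have grade $0$. Consider a message from a host check to a port. The first $\tau+1$ levels of its computation tree contain no port, so it is clean by the induction hypothesis and Fact 2. Fact 3 now applies to the ports. All other host variables receive only nonnegative messages. This completes the induction and gives both claims.

Every variable constructed below has $\delta$ \emph{input} edges and one \emph{output} edge. Its message on the output edge is called \emph{forward}, and its other messages are called \emph{backward}. A variable \emph{drives} the check on its output edge. A forward message $-M$ is a \emph{pulse}.

{\bf Step 2.} (A cell that transmits in one direction) Let $r$ be the odd number in $\{d_v,d_v+1\}$, so that $\delta<r\le d_c-1$. Choose $L_1$ so large that
\[
r^{L_1}>2\delta^{L+1},\qquad\text{where } L_2=L_1+\tau,\quad L=L_2+2\tau+2 .
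\]
A \emph{cell} has layers $0,\dots,L$ and contains no errors. Layer $j$ has $\delta^{L-j}r^{\min(j,L_1)}$ variables. For $1\le j\le L$, each variable of layer $j-1$ drives its own check. This check has $r$ further edges if $j\le L_1$, and one further edge if $j>L_1$. These edges are distributed arbitrarily as the inputs of layer $j$. We call the variables of layer $0$ \emph{gates}, layers $1,\dots,L_2$ the \emph{front}, and the last $2\tau+2$ layers the \emph{tail}.

Fix a set of iterations called \emph{slots}, each at least $\tau$ and any two more than $4L$ apart. Suppose that all gates send the same forward message. Suppose also that this message is clean outside the slots, and is either a pulse or nonnegative at each slot.
\begin{itemize}
\item {\bf Fact 6.} Whatever layer $L$ receives on its output edges, the following hold at every iteration $t\ge1$, for $1\le j\le L$.
\begin{itemize}
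\item[(a)] All input edges of layer $j$ deliver the same value. If $j\le L_2$, all its output edges also deliver a common value.
\item[(b)] If the gates sent no pulse at iteration $t-j$, the inputs of layer $j$ are nonnegative, and they are clean if $j>L_2$.
\item[(c)] If $[t-4L,t-1]$ contains no slot, all messages sent by the front are clean.
\item[(d)] If the gates sent a pulse at iteration $t-j$, the inputs of layer $j$ equal $-\mu$.
\end{itemize}
\end{itemize}
We prove these claims together by induction on $t$. All messages of the cell are clean at iteration $0$, and any argument below that reaches iteration $0$ stops there.

First consider the message received at iteration $t$ on an output edge of layer $L_2$. It is computed along a single path through the tail, which visits layer $L_2+i$ at iteration $t-i$, for $1\le i\le 2\tau+2$. By (b), the inputs at this visit are clean unless $t-L_2-2i$ is a slot. This happens for at most one $i$, so the path has $\tau+1$ consecutive visits with clean inputs. By Facts 3 and 2, the backward message leaving these visits is clean, whatever entered them. Together with (a) at earlier iterations, this shows that the message reaching layer $L_2$ is the same on all paths. Moreover,
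\begin{equation}\label{shield}
\text{this message is clean if $[t-2L,\,t-L_2-2]$ contains no slot.}
\end{equation}
The rest of (a) follows from the induction hypothesis, since the ports are clean.

For (b), an input of a layer $j\le L_1$ combines the message of the driver, clean messages from ports, and $r-1$ backward messages from layer $j$. The backward messages are equal by (a), and $r-1$ is even. They can therefore weaken the input but cannot reverse its sign. So nonnegative forward messages produce nonnegative inputs. Beyond layer $L_1$, inputs do not depend on backward messages, and their grade rises by one in each layer. This proves (b).

For (c), the inputs of the front are nonnegative during $[t-3L,t]$ by (b). The tail delivers clean messages during $[t-2L,t]$ by~(\ref{shield}). Working down from layer $L_2$, we find that all messages sent by the front have grade $0$ during $[t-L,t]$. The messages arriving from the gates, the tail and the ports are clean. The grade thus rises by one per iteration, and (c) follows because $L\ge\tau$.

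For (d), let $s=t-j$. The front is clean at iteration $s$ by (c), and the tail delivers clean messages from iteration $s$ through $s+L_2+1$ by~(\ref{shield}). A disturbance from the gates advances one layer per iteration. Hence, if $j\le L_1$, the backward messages of layer $j$ at iteration $t-1$ still equal $M$. For every $j$, the checks feeding layer $j$ therefore turn the pulses of layer $j-1$ into inputs $-\mu$. This proves Fact 6.

Thus layer $L$ repeats each pulse after $L$ iterations, and sends clean forward messages at all other times.

{\bf Step 3.} (Producing one pulse from channel errors) To put a \emph{new layer} on top of a rooted tree means to take $\delta$ copies of it, and to let their roots drive the $\delta$ input checks of a new root. Let $T_0$ be a single variable whose input checks are private. Let $T_{j+1}$ be $T_j$ with a new layer on top. All variables of these trees are placed in $E$. Their forward messages do not depend on backward messages.

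For $\sigma\ge0$, let $f_j(\sigma)$ be the forward message of the root of $T_j$ at iteration $j+\sigma$. Then
\[
f_0(\sigma)=Q(\delta\mu_\sigma-\Lambda),\qquad f_{j+1}(\sigma)=Q\big(\delta\,\chi_{j+\sigma}(f_j(\sigma))-\Lambda\big),
\]
where $\chi_t(m)=\operatorname{sign}(m)\,\psi(|m|,a_t,\dots,a_t)$. If $f_j(\sigma)\le0$ for some $j$, then Fact 2 with the forward signs reversed gives $f_i(\sigma)=-M$ for all $i\ge j+\tau+1$. If $f_j(\sigma)>0$ for all $j$, then monotonicity gives $f_j(\sigma+1)\ge f_j(\sigma)>0$ for all $j$. The first case holds for $\sigma=0$, and the second holds for $\sigma>\tau$ by Fact 4.

Let $\sigma^*$ be the last value for which the first case holds. At iterations $t\le j$, the root of $T_j$ sends $-a_t$. Hence there is a constant $\ell>\tau$ such that, for every $j\ge\ell$, this root sends $-a_t$ at all iterations $t\le j+\sigma^*$, and positive messages afterwards.

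Put $\tau+1$ error-free layers on top of each of $T_\ell$ and $T_{\ell+1}$. These layers turn positive messages into clean ones, and they preserve pulses. The two new roots therefore send equal messages at all iterations but one, at which they send $M$ and $-M$. Let both roots drive one check. On its third edge, this check delivers $-\mu$ once, and nonnegative values at all other times. Use $\delta$ copies of this structure as the inputs of an error-free variable, and put $\tau$ more error-free layers on top. We call the result a \emph{source}. It has constant size.
\begin{itemize}
\item {\bf Fact 7.} The root of a source sends one pulse, at a fixed iteration $s_0>\tau$, and clean forward messages at all other times. At each iteration up to $s_0$, some variable of the source decides wrongly. Eventually all inputs in the source equal $\mu$.
\end{itemize}
Only the second claim remains to be checked. The root of $T_{\ell+1}$ is in $E$, and it receives $-\mu_t$ on all inputs for $1\le t\le\ell+1+\sigma^*$. It therefore decides wrongly through that iteration. From then on, Fact 4 applies along the path of its last pulse.

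{\bf Step 4.} (The circuit) Take the layered circuit for~(\ref{round}) and feed its outputs back to its inputs. Insert an extra layer just before the inputs. This layer copies $x$ and takes the XOR of $c$ with an external signal. Pad the loop to at least four layers, and supply a copy of the clock to each AND gate.

Replace every circuit gate by a cell. A pulse represents $1$. Each gate variable of the cell gets $\delta$ input checks of its own, driven as follows.
\begin{itemize}
\item For a copy of a signal $y$, each check is driven by one variable from the last layer of the cell of $y$.
\item For $y\oplus z$, each check has one such driver for $y$ and one for $z$.
\item For $y\wedge z$, there are $\lfloor\delta/2\rfloor$ checks driven by $y$ and $\lfloor\delta/2\rfloor$ driven by $z$. If $\delta$ is odd, the remaining check has three drivers, for $y$, $z$ and $c$.
\end{itemize}
Each driver for the external signal is the root of a separate source. A cell needs at most $\delta^{L+1}$ drivers per signal, and fan-out is at most two. By the choice of $L_1$, every cell has enough output edges, and at least one is left unused. Unused output edges receive private checks in the completion. The pattern $E$ lies in the sources and has constant weight.

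An input check of a gate delivers $-\mu$ if an odd number of its drivers send pulses, and a clean message otherwise. So copy and XOR gates act as intended. Consider an AND gate with $c=1$. If $y=z=1$, all its inputs are $-\mu$, and it sends a pulse. Otherwise, at most $\delta/2$ inputs are $-\mu$ and the others are $\mu$, so it sends a nonnegative message. If $c=0$, all signals are zero.

Each cell has delay $L+1$, so a trip around the loop takes more than $4L$ iterations. By induction on time, the hypotheses of Fact 6 hold in every cell, with one slot per trip. The sources inject $(c,x)=(1,0)$, and each trip applies the round map once.

{\bf Step 5.} (The outcome) Suppose that $\mathcal M$ never halts. Then the clock pulse circulates forever. By Facts 4, 6(d) and 7, the run fails outright.

Suppose that $\mathcal M$ halts. Then the state becomes $(0,0)$, and no further slots are needed. By Facts 6 and 7, eventually all inputs equal $\mu$, so all decisions are correct by Facts 4 and 5.

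It remains to exclude a nonzero codeword. Suppose that the decisions at some iteration form a codeword. It vanishes on the host, and hence on every variable with a private check. In a source, the checks then force all variables to be zero, starting from the leaves. In a cell, a variable of layer $L$ with an unused output is zero. So are its drivers, and so on down to a variable of layer $L_1$. By Fact 6(a), all of layer $L_1$ is zero, and the checks then force the whole cell to be zero. Thus the run succeeds.

Finally, lift the completed graph and replace $E$ by the union of its fibers. The run is unchanged on each fiber. By Fact 1, a constant $N$ gives girth at least $g$ and keeps the weight constant. Taking $N$ comparable to the size of the graph gives girth $\Omega(\log n)$.
\end{proof}

\begin{cor}\label{C1}
Fix the degrees, the decoder and $g$ as in Theorem~\ref{T1}, and consider regular graphs of girth at least $g$.
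\begin{enumerate}
\item Unless NP $=$ PSPACE, failure-inducing patterns cannot be characterized by the existence of a structure of polynomial size that is verifiable in polynomial time. The same holds for correctable patterns.
\item Unconditionally, there are infinitely many graphs with a pattern of bounded weight that is corrected, but only after $2^{n^{\Omega(1)}}$ iterations.
\end{enumerate}
\end{cor}

\begin{proof}
Such a characterization would put a PSPACE-hard problem or its complement in NP. For the second claim, let $\mathcal M$ be a binary counter that halts at its largest value.
\end{proof}

\section{Computational Complexity of Estimating the Frame Error Rate}
\label{sec4}

In this section, a machine starts with uniformly random bits in its first $k\ge1$ positions and zeros elsewhere. We write $\alpha$ for its acceptance probability.

\begin{theo}\label{T2}
Fix an even $d_v\ge4$, $d_c>d_v$ and $g$, and use Gallager~B decoding. There is $p_0>0$ such that the following holds for each fixed $p\in(0,p_0]$. Given an integer $s$ and a machine $\mathcal M$ that always halts within $\rho\ge1$ rounds, one can construct, in time polynomial in $s+|\mathcal M|$, a $(d_v,d_c)$-regular graph of girth at least $g$ and a set $S$ that is both a LETS and an EABS. Over the BSC with crossover probability $p$:
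\begin{enumerate}
\item With probability at least $\alpha-2^{-s}$, the run fails outright, and the set of wrong decisions is exactly $S$ from iteration $\rho n$ on.
\item With probability at least $1-\alpha-2^{-s}$, the run succeeds, and all decisions are correct from iteration $\rho n$ on.
\end{enumerate}
If $\alpha=0$, the run also succeeds on every pattern of weight at most $s$.
\end{theo}

\begin{proof}
Let $d_v=2h$, and write $1$ for a wrong message and $0$ for a correct one. A check sends the XOR of its other incoming messages. After iteration $0$, a variable sends $1$ exactly when at least $h$ of its other $2h-1$ edges deliver $1$. A variable that receives exactly $h$ ones decides according to its received bit.

The construction in Theorem~\ref{T1} relies on a symmetric error pattern. Here we amplify small random clusters of errors until they occupy whole fibers. Let $N$ be the fiber size, a sufficiently large polynomial in $s+|\mathcal M|$. Put $N_*=8d_c^{g+1}$. Define $N_J=N$ and $N_j=\lceil2N_{j+1}/3\rceil$, choosing $J$ so that $N_0$ is the first term not exceeding $2N_*$. Then
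\[
N_0\ge N_*,\qquad 1.4N_j\le N_{j+1}\le1.5N_j,\qquad J=\Theta(\log N).
\]
Let $B=2J$.

{\bf Step 1.} (Gates) In this step and the next, assume that the ports send $0$ and that all messages are initially $0$. A \emph{relay} is a variable with $h$ inputs, one output and $h-1$ private checks. Its forward message is the AND of its inputs. It sends $1$ backward on an input only if its output edge and all its other inputs deliver $1$.

A \emph{signal} is the sequence of forward messages of a relay, and a \emph{pulse} is now a forward $1$. Since $d_c\ge2h+1$, the check driven by a relay can supply all inputs of two other relays. This gives delays and fan-out. A relay whose inputs come from two such checks is an AND gate.

For the XOR of signals $y$ and $z$, take a chain of $4B$ variables in which consecutive variables share $h$ checks. Attach the first variable to $h$ further checks, each driven by its own relay copying $y$. Attach the last variable to $z$ in the same way. A chain variable that receives a common value on its $h$ left edges sends that value on its right edges, and vice versa. The two signals therefore cross the chain without interacting. A relay with one input on each of the $h$ middle checks receives $y\oplus z$.

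A pulse reaches the relays at the far end after $4B+1$ iterations. It is absorbed there if their inputs are $0$ at that time, since each then receives a single $1$. Thus the gate works provided that no pulse of $y$ is exactly $4B+1$ iterations apart from a pulse of $z$.

A \emph{latch} consists of two variables that share $h+1$ checks. Each of these checks is also driven by its own relay copying a signal $y$. The other checks of the two variables are private. After a single pulse of $y$, both variables receive $1$ on all shared checks forever. The relays receive $0$, because the two latch messages cancel.

If all XOR gates satisfy the timing condition, induction on time shows that no relay ever sends $1$ backward.

{\bf Step 2.} (The base graph) Take $kN$ \emph{wires}, divided into $k$ groups of $N$. A wire is a sequence of $N^2+1$ relays, each copying the previous one. The inputs of the first relay are left open for now. Let $u_e$ be the signal at the end of wire $e$. We will show that all these signals vanish outside a common interval of $B$ iterations. Let $\xi_e=1$ if $u_e$ contains a pulse, and $\xi_e=0$ otherwise. Let $x_i$ be the XOR of the $\xi_e$ in group $i$.

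Build a layered \emph{start circuit} on the delayed signals $u_e(t-i)$, $0\le i\le2B$. It sets $c=1$ if some input with $i=B$ is $1$ and all inputs with $i>B$ are $0$. If there is any pulse, this happens exactly once, $B$ iterations after the earliest pulse. At that time, $\xi_e=\bigvee_i u_e(t-i)$ for every $e$. The circuit outputs $(c,cx_1,\dots,cx_k)$. This function vanishes on the zero input. It can therefore be built from AND, XOR and copy gates, by replacing each negation with an XOR with the OR of all inputs.

Inject the output, through XOR gates, into a loop that computes~(\ref{round}). Pad the loop so that a trip takes more than $4B+1$ iterations. Connect the signal $c\wedge H(x)\wedge A(x)$ to a latch. In the start circuit, the signals of a layer vanish outside a common interval of $3B$ iterations. In the loop, they occur once per trip. So the timing condition holds. The latch is set if and only if some $\xi_e$ equals $1$ and $\mathcal M$ accepts $(x_1,\dots,x_k)$. Once the machine halts, all signals die out.

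Within each wire, give the output edges color $0$ and the input edges colors $1,\dots,h$. Extend this greedily to a proper coloring with $4h+1$ colors, and lift. Let $S$ be the union of the two latch fibers. Each variable of $S$ has $h+1$ checks with exactly two neighbors in $S$, and its other checks are private. Hence $S$ is a LETS and an EABS.

{\bf Step 3.} (Amplifiers) For each wire, let $V_J$ be its first fiber. Add an \emph{amplifier} with layers $V_0,\dots,V_{J-1}$, where $|V_j|=N_j$. Each new variable drives its own check. The other checks of $V_0$ are private, and the variables of later layers are relays. Say that $V_j$ has \emph{level} $j$, and that all lifted variables have level $J$.

For $j=0,\dots,J-1$ in turn, in all amplifiers, attach the inputs of $V_{j+1}$ to checks driven by $V_j$. Add one edge at a time, and use each check at most $2h$ times. Since $hN_{j+1}\le1.5hN_j$, at least $N_j/4$ checks are always available. Let $\beta=\log_{d_c}1.4$. Fewer than $d_c^{g+1}1.4^{j+1}\le N_j/4$ nodes lie within distance $g+\beta(j+1)$ of a given variable. We can thus always choose a check beyond this distance, and we do so.

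A cycle through a variable of level $j\ge1$ either lies in the lift or uses an input edge of some $V_i$ with $i\ge j$. In the first case we apply Fact 1. In the second we consider the edge of the cycle that was added last. For large $N$, the cycle has length at least $\max(g,\beta'j)$, where $\beta'\in(0,1]$ is a constant. Put
\[
\theta_j=\lfloor\beta'j/20\rfloor\quad(0\le j\le J),\qquad t_0=\theta_{J+1}=\theta_J,
\]
and take the $R$-completion with $R=g+12t_0$. Then $2^{t_0}=N^{\Theta(1)}$, so the graph has polynomial size. Its girth is at least $g$.
\begin{itemize}
\item {\bf Fact 8.} For a variable of level $j\ge1$, the computation tree of depth $\theta_{j+1}$ has no repeated variable and does not meet level $0$.
\end{itemize}
Indeed, $\theta_{j+1}\le\beta'j/10$, so the tree meets only levels at least $0.9j$. A repetition would give a cycle of length at most $4\theta_{j+1}$. This is too short for a cycle through these levels, and also for a cycle through the host.

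{\bf Step 4.} (Noise dies out away from the amplifiers) Call a pattern \emph{typical} if two conditions hold. First, all host variables and lifted variables send only zeros at iteration $t_0$. Second, at no iteration $t\le t_0$ do the decisions form a codeword that is nonzero on the host.
\begin{itemize}
\item {\bf Fact 9.} Every pattern of weight less than $2^{t_0-1}$ is typical. If $D^8p\le1/2$, a random pattern is atypical with probability at most $(t_0+3)\,n\,2^{-2^{t_0-1}}$.
\end{itemize}
After iteration $0$, a wrong message or decision of a variable requires at least two wrong incoming messages. If it occurs at iteration $t$, its computation tree therefore contains a binary subtree of depth $t$ whose $2^t$ leaves are errors. There are at most $D^{2^{t+1}}$ such subtrees with a given root.

For a lifted variable at iteration $t_0$, these leaves are distinct by Fact 8. For a host variable, at most one incoming branch reaches the gadget. Another branch then gives a binary subtree with $2^{t_0-1}$ distinct errors.

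Next, suppose that the decisions at iteration $t\le t_0$ form a codeword that contains a host variable $v$. Within the host, the ball of radius $6t_0$ around $v$ is a tree with at most one port. Each host variable of the codeword has at least three host checks, and each of them contains another variable of the codeword. So the codeword contains a binary tree of depth $t_0$ rooted at $v$, with each of its $m=2^{t_0}$ leaves extended by a path of $t$ further variables. The depth-$t$ neighborhoods of the $m$ endpoints in the host are disjoint, and at most one contains a port. The wrong decisions at the other endpoints give $b=2^t(m-1)$ distinct errors. The number of possible configurations is at most $nD^{(2+t+2^{t+1})m}\le nD^{8b}$.

We have found $t_0+3$ cases. In each, the pattern contains one of at most $nD^{8b}$ sets of some size $b\ge2^{t_0-1}$. A union bound proves Fact 9.

{\bf Step 5.} (The run after iteration $t_0$) Define the \emph{modified run} by resetting to $0$ all messages sent by host variables and lifted variables at iteration $t_0$. For typical patterns, this is the true run. We analyze the modified run for an arbitrary pattern.

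After iteration $t_0$, each host variable receives at most one $1$. It therefore sends only zeros and decides correctly. The following description also shows, by induction on time, that no lifted relay sends $1$ backward.

After iteration $t_0$, a backward $1$ from $V_j$ requires a backward $1$ from $V_{j+1}$ one iteration earlier. Hence the amplifiers have no backward ones from iteration $t_0+J$ on. The layer $V_0$ then sends only zeros, and the remaining forward ones leave within $J$ more iterations. So $V_J$ sends forward ones only during $(t_0,t_0+B]$.

By the second part of Fact 1, each variable in the last fiber of a wire sends the AND of \emph{all} forward messages sent by $V_J$ exactly $N^2$ iterations earlier. The output of the wire is thus constant on its fiber, and it vanishes outside a fixed interval of $B$ iterations. The rest of the lifted graph now behaves as in Steps 1 and 2. It settles by iteration $\rho n$, because $n$ is at least $N$ times the number of variables in the base graph.
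\begin{itemize}
\item {\bf Fact 10.} For a typical pattern, the set of wrong decisions from iteration $\rho n$ on is $S$ if the latch is set. Otherwise this set is empty, and the run succeeds.
\end{itemize}
For the last claim, note that any codeword formed by the decisions vanishes on the host. It then vanishes on every variable with a private check. Only the XOR chains remain, and their checks force them to be zero, starting from either end. Facts 9 and 10 prove the final assertion of the theorem once $2^{t_0-1}>s$.

{\bf Step 6.} (The input is almost uniform) In the modified run, $\xi_e$ is determined by the messages sent in its amplifier at iteration $t_0$. It thus depends only on received bits within distance $2t_0$ of that amplifier. A path between two amplifiers must traverse a wire or pass between two ports. These neighborhoods are therefore disjoint, and the $\xi_e$ are independent.

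Call an amplifier \emph{calm} if both of the following hold:
\begin{itemize}
\item[(a)] For $1\le j<J$, no variable of $V_j$ sends a $1$ during $[\theta_j,\theta_{j+1}]$.
\item[(b)] For $0\le j<J$, no port sends a $1$ to a private or output check of $V_j$ during $[\theta_{j+1},t_0)$.
\end{itemize}
By Fact 8, this event does not depend on the bits received on $V_0$. By the subtree count of Step 4, its complement has probability at most
\[
O(1)\sum_{j\ge0}1.5^j\sum_{t\ge\lfloor\beta'j/20\rfloor}(D^2p)^{2^t}.
\]
This bound does not depend on $N$ and tends to $0$ with $p$. Choose $p_0\le D^{-8}/2$ so that it is at most $1/2$.

In a calm amplifier, $V_j$ sends no backward $1$ at any iteration $t\ge\theta_j$, for $j\ge1$. We prove this by downward induction from $j=J$. For $t\le\theta_{j+1}$, it follows from (a). For $t>\theta_{j+1}$, the private and output checks of $V_j$ deliver zeros, by (b) and the induction hypothesis. Consequently, for $t>\theta_{j+1}$, each variable of $V_j$ receives on its inputs the previous forward messages of its drivers, and sends their AND forward.

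Suppose that all of $V_0$ is in error. Since $j>\theta_{j+1}$ for $j\ge1$, all of $V_j$ sends $1$ forward at iteration $j$. We then say that the amplifier \emph{fires}, and in this case $\xi_e=1$. Suppose instead that $V_0$ has no error. Then $V_0$ never sends a $1$, and by induction on $j$, the layer $V_j$ sends no forward $1$ from iteration $\theta_j$ on. In this case $\xi_e=0$.

Both values of $\xi_e$ therefore have probability at least the constant $\kappa=p^{2N_*}/2$. It follows that $(x_1,\dots,x_k)$ is within total variation distance $k(1-2\kappa)^N$ of uniform. Also, some amplifier fires, except with probability at most $(1-\kappa)^N$.

{\bf Step 7.} (The decoder cannot stop early) We show that, except with negligible probability, a run that sets the latch has a wrong decision at every iteration.

First fix $t\le J$. Suppose that $t\ge1$ and $(1-p)^{N_t}\le1/4$. With probability at least $1/4$, a given amplifier is calm and has an error in $V_t$. With probability at least $\kappa/2$, it also fires. The erroneous variable of $V_t$ then receives at least $h$ ones at iteration $t$, and decides wrongly.

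The remaining values of $t$ are bounded by a constant, so they are at most $t_0$ for large $N$. For such $t$, take a variable of $V_J$ and its depth-$t$ neighborhood, which is a tree. With constant probability, the bits received on this tree satisfy all its checks and the root is in error. The root then decides wrongly at iteration $t$.

In both cases, the events for different amplifiers are independent. Hence there is a wrong decision at every iteration $t\le J$, except with probability $(J+1)e^{-\Omega(N)}$.

Except with probability at most $n(1-p)^N$, every fiber contains an error. Then there is a wrong decision whenever all variables of some fiber receive at least $h$ ones. The pulse of a firing amplifier provides such a fiber during $[J,J+N^2]$, as it crosses the wire. If the latch is set, trace its pulse back through the circuits and a wire. This provides such a fiber at every iteration from $t_0+B\le J+N^2$ until the latch is set. Afterwards, $S$ decides wrongly.

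The exceptional probabilities in Steps 4, 6 and 7 sum to at most $2^{-s}$ when $N$ is a sufficiently large polynomial in $s+|\mathcal M|$. Together with Fact 10, this proves the theorem.
\end{proof}

\begin{cor}\label{C2}
In the setting of Theorem~\ref{T2}, there is $c>0$ such that the following hold, whether or not the decoder stops at the first codeword.
\begin{enumerate}
\item With no iteration limit, it is PSPACE-hard to distinguish codes with FER at least $1-2^{-n^c}$ from codes that have FER at most $2^{-n^c}$ and correct all patterns of weight at most $n^c$.
\item With a limit of $n$ iterations, the FER is \#P-hard to compute and NP-hard to approximate within a factor $2^{n^c}$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $s=|\mathcal M|+2k+2$, so that $s\ge n^{\Omega(1)}$. For the first claim, use a machine that ignores its random bits and decides an instance of a PSPACE-complete problem. Then $\alpha\in\{0,1\}$. For the second, let the machine evaluate a Boolean formula on its $k$ random bits and halt, so that $\rho=1$. The FER is within $2^{-s}$ of $\alpha$. Multiplying it by $2^k$ and rounding gives the number of satisfying assignments. Moreover, the FER is at most $2^{-s}$ if the formula is unsatisfiable, and at least $2^{-k-1}\ge2^{-s/2}$ otherwise.
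\end{proof}

\section{Conclusion}
\label{sec5}

We proved that eventual failure is PSPACE-hard to decide for every saturating decoder on regular LDPC codes with $d_v\ge3$ and $d_c\ge d_v+2$, even for large girth and error patterns of constant weight. Unless NP $=$ PSPACE, the stopping set criterion has no exact, efficiently verifiable counterpart for these decoders. For Gallager~B with even $d_v\ge4$ and small fixed crossover probability, the hardness extends to the FER, even when the LETS in which the failures end is known.

These are worst-case results, and they do not conflict with the accuracy of trapping set methods on particular codes. The PSPACE-hardness statements need the absence of a polynomial iteration limit, while Corollary~\ref{C2} also covers a linear limit. We have not extended Theorem~\ref{T2} to soft-decision decoders or to odd variable degrees. Its proof uses relays that pass a pulse forward without disturbing their backward messages, and such relays are not available in general. This extension remains open, as do the corresponding questions for layered schedules and quasi-cyclic codes.

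\end{document}
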